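# Maximum Entropy RL Is Minimax Optimal Against Rare Changes to the Dynamics, and (Essentially) Nothing Else Is

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of an environment can be accurate on almost every trajectory used to test it and still be wrong on the few that a trained policy prefers. We prove that maximum entropy (MaxEnt) RL, applied to the original reward, is the asymptotically minimax response to such errors. The adversary may choose any history-dependent dynamics, including dynamics that end the episode, from a small KL, total variation or Hellinger ball measured under a uniformly random policy. For finite communicating MDPs with horizon $T$ and radius $e^{-\kappa T}$, we determine the optimal robust return up to an additive constant. It is the return of the MaxEnt policy with entropy $\log|\mathcal A|-\kappa$, minus an explicit multiple of $\log T$. MaxEnt RL attains it when the temperature is retuned during the episode. Conversely, a policy is minimax to first order if and only if its KL divergence from the MaxEnt policy is $o(T)$. A non-asymptotic optimality bound covers general state and action spaces.

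## 1 Introduction

Policies trained with reinforcement learning (RL) are often deployed in environments that differ from the training environment. MaxEnt RL is widely believed to help. The usual explanation is that a MaxEnt policy takes many routes to its goal, so an unforeseen obstacle blocks only a few of them.

Eysenbach and Levine (2022) gave formal support for this belief. They bounded a dynamics-robust objective from below by the exponential of a MaxEnt objective, and they identified two limitations of that result. First, its robust set is not one of the usual sets, such as a KL ball. Second, MaxEnt RL must be run on a different reward, built from the logarithm of the true reward and the entropy of the dynamics. A lower bound also leaves a more basic question open. Many policies are random, so why should the MaxEnt policy be the right one?

We answer these questions for a robust problem that takes the obstacle picture literally. Suppose a model has been checked against random rollouts. An adversary may change the dynamics in any way that such a check would rarely notice. This robust set depends on neither the reward nor the policy being evaluated, and the objective is the ordinary expected return. No entropy bonus appears in the problem. We show that it appears in the solution.

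The main contribution of this paper is a characterization of both the optimal value and the near-optimal policies:

1. In any MDP, the MaxEnt policy is minimax optimal at an explicit radius, up to a logarithmic term and the fluctuations of its own entropy bonus (Theorem 4.1).
2. In a finite communicating MDP, MaxEnt RL with a retuned temperature is within a constant of the minimax return, however long the horizon. We compute this return to the same accuracy (Theorem 4.2).
3. In the same setting, the robust loss of *every* policy is determined, up to constant factors, by its divergence from the MaxEnt policy and by how far its realized entropy misses a target (Theorem 4.3).

For deterministic dynamics the conclusion is simple. If an adversary can block $e^{HT}$ action sequences, the agent should run MaxEnt RL with target entropy $H$.

## 2 Related Work

The equivalence between policy regularization and robustness to *rewards* is well understood (Husain et al., 2021; Eysenbach and Levine, 2022; Brekelmans et al., 2022), and it descends from the minimax view of maximum entropy (Grünwald and Dawid, 2004). For *dynamics*, Derman et al. (2021) obtain regularizers that depend on the value function. Ashlag et al. (2025) extend the lower bound of Eysenbach and Levine to state entropy. They also show that no nonzero reward-independent regularizer reproduces a dynamics-robust objective for all rewards. Our results are consistent with this: we match optimal policies and returns, and our temperature depends on the reward.

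Classical KL sets constrain each state-action pair separately and admit deterministic optimal policies (Iyengar, 2005; Nilim and El Ghaoui, 2005). Our sets share one budget across trajectories, like the confidence sets of model-based offline RL (Uehara and Sun, 2022). We allow a failure state, as do Panaganti et al. (2022).

The closest idea is the quantilizer of Taylor (2016), which guards against costs that are small under a base distribution by capping the likelihood ratio to it. A KL penalty imposes no such cap and can fail badly (Kwa et al., 2024). Yang et al. (2024) show that best-of-$N$ sampling, which does cap the ratio, agrees to first order with KL-constrained optimization for memoryless sequences with additive rewards. These works do not treat perturbed dynamics or feedback control under random transitions.

Our temperature rule is a form of re-solving. In dynamic pricing, re-solving is within $O(\log T)$ of the fluid bound (Jasin, 2014). That order is tight, and re-solving is within $O(1)$ of optimal (Wang and Wang, 2022). We borrow the martingale idea behind these results. Here the state is controlled, the resource is the policy's own log-likelihood ratio, and we find the coefficient of $\log T$. With one state, that coefficient reflects the $T^{-1/2}$ prefactor of Bahadur and Ranga Rao (1960).

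## 3 Preliminaries

An episode starts in a fixed state $s_1$ and lasts $T\ge2$ steps. The state and action spaces are standard Borel, the nominal dynamics are $p(s'\mid s,a)$, and rewards $r(s,a)$ lie in $[0,1]$. We write $Pf(s,a)=\mathbb E_{s'\sim p(\cdot\mid s,a)}f(s')$. A policy may depend on the history $h_t=(s_1,a_1,\dots,s_t)$.

Fix a reference policy $\mu(a\mid s)$. The *information* spent by a policy $\pi$ is

$$I_t=\sum_{j\le t}\log\frac{\pi(a_j\mid h_j)}{\mu(a_j\mid s_j)},\qquad I_0=0.$$

The ratio is a density, taken to be $+\infty$ on any part of $\pi$ that is singular to $\mu$. Let $J(\pi;p)$ be the expected return. MaxEnt RL with temperature $\alpha>0$ maximizes

$$J(\pi;p)-\alpha\,\mathbb E_{\pi,p}[I_T].$$

For uniform $\mu$ this is the usual objective up to a constant, because $I_T$ is $T\log|\mathcal A|$ minus the realized entropy $-\sum_t\log\pi(a_t\mid h_t)$. Other choices of $\mu$ give KL-regularized RL.

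The adversary chooses dynamics $\tilde p(\cdot\mid h_t,a_t)$ on $\mathcal S\cup\{\bot\}$. A transition to $\bot$ is a *crash*, which ends the episode. Rewards already collected are kept. Let $\mathbb P^{\pi,\tilde p}$ be the law of an episode. The robust set $\tilde{\mathcal P}(\epsilon)$ may be **any one** of the following.

- **KL ball:** all $\tilde p$ with
$$\mathrm{KL}(\mathbb P^{\mu,p}\,\|\,\mathbb P^{\mu,\tilde p})=\mathbb E_{\mu,p}\sum_t\mathrm{KL}\big(p(\cdot\mid s_t,a_t)\,\|\,\tilde p(\cdot\mid h_t,a_t)\big)\le\epsilon .$$
- **Total variation ball:** all $\tilde p$ with $\mathrm{TV}(\mathbb P^{\mu,p},\mathbb P^{\mu,\tilde p})\le\epsilon$.
- **Hellinger ball:** all $\tilde p$ with $\frac12\int(\sqrt{d\mathbb P^{\mu,p}}-\sqrt{d\mathbb P^{\mu,\tilde p}})^2\le\epsilon$.
- **Obstacles:** all $\tilde p$ that, at each $(h_t,a_t)$, either agree with $p$ or crash with certainty, and under which $\mu$ crashes with probability at most $\epsilon$.

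The Hellinger ball contains the other three sets. We write

$$K=\log(1/\epsilon),\qquad J_{\rm rob}(\pi)=\inf_{\tilde p\in\tilde{\mathcal P}(\epsilon)}J(\pi;\tilde p).$$

A small radius makes the changes rare under $\mu$ but does not make them mild. With finitely many actions, uniform $\mu$ and deterministic $p$, the adversary can crash any deterministic policy after $\lceil K/\log|\mathcal A|\rceil$ steps.

## 4 MaxEnt RL and Minimax Control

We first bound the suboptimality of MaxEnt RL in an arbitrary MDP. We then sharpen the bound for finite MDPs and prove the converse. All proofs are in Appendix A.

### 4.1 Near-Optimality in General MDPs

The MaxEnt policy $\pi^*$ has density $e^{(Q_t-V_t)/\alpha}$ with respect to $\mu$, where

$$V_{T+1}=0,\qquad Q_t=r+PV_{t+1},\qquad V_t(s)=\alpha\log\mathbb E_{a\sim\mu(\cdot\mid s)}e^{Q_t(s,a)/\alpha}.$$

Let $K^*=\mathbb E_{\pi^*,p}[I_T]$.

**Theorem 4.1.** *Let an MDP and a temperature $\alpha>0$ be given. Let $\omega\ge0$ satisfy $T\,\mathbb P^{\pi^*,p}\big(\alpha(I_T-K^*)>\omega\big)\le\omega$, and choose the radius so that*

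$$\log(1/\epsilon)=K^*+\omega/\alpha+2\log(3T).$$

*Then*

$$J(\pi^*;p)-\omega-1\ \le\ J_{\rm rob}(\pi^*)\ \le\ \sup_\pi J_{\rm rob}(\pi)\ \le\ J(\pi^*;p)+\omega+1+2\alpha(1+\log 3T).$$

*One may always take $\omega=(T\operatorname{Var}(\alpha I_T))^{1/3}$. If the soft value functions and the ordinary value functions of $\pi^*$ all have span (supremum minus infimum) at most $\Lambda$, one may take $\omega=(1+3\Lambda)\sqrt{T\log T}$.*

When the entropy bonus concentrates, the MaxEnt policy therefore keeps nearly all of its return throughout the robust set, and no policy guarantees much more. The reward is unchanged, and the sizes of the state and action spaces do not appear.

### 4.2 The Minimax Return up to a Constant

In this subsection and the next, we assume the following.

**Assumption.** The state and action spaces are finite, and $\mu>0$. The Markov chain induced by $\mu$ is irreducible, and $\mu$ does not already maximize the long-run average reward.

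For each $\alpha>0$, the equation

$$\rho+V(s)=\alpha\log\sum_a\mu(a\mid s)\,e^{(r+PV)(s,a)/\alpha}\tag{1}$$

defines a stationary MaxEnt policy $\pi_\alpha=\mu e^{\ell}$, where

$$\alpha\,\ell(s,a)=r(s,a)+PV(s,a)-V(s)-\rho.\tag{2}$$

We use four statistics of this policy:

$$g=\lim_T\frac{J(\pi_\alpha;p)}T,\qquad \kappa=\lim_T\frac{\mathbb E I_T}T,\qquad \sigma^2=\lim_T\frac{\operatorname{Var}I_T}T,\qquad v=-\alpha\frac{d\kappa}{d\alpha}.$$

Lemma A.3 shows that $\sigma^2\ge v>0$, with $\sigma^2=v$ for deterministic dynamics. It also shows that $\alpha\mapsto\kappa(\alpha)$ is a decreasing bijection onto an interval $(0,\kappa_0)$. Each exponent in this interval thus determines one temperature.

Set $\epsilon=e^{-\kappa T}$, so that $K=\kappa T$. Fix $\delta>0$ with $[\kappa-\delta,\kappa+\delta]\subset(0,\kappa_0)$. At step $t$, the **retuned MaxEnt policy** $\hat\pi$ computes the information it has left per step,

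$$k_t=\frac{K-I_{t-1}}{T-t+1}.$$

While $k_1,\dots,k_t$ all lie within $\delta$ of $\kappa$, it acts according to $\pi_{\alpha_t}$, where $\kappa(\alpha_t)=k_t$. Afterwards it follows $\mu$. This is the target-entropy principle of Haarnoja et al. (2018), applied within an episode.

Below, the positive constants $c,C$ and those in $O(\cdot)$ may depend on the MDP, $\mu$, $\alpha$ and $\delta$. They do not depend on $T$ or on the policy.

**Theorem 4.2.** *For every $\alpha>0$ and $\epsilon=e^{-\kappa T}$,*

$$\sup_\pi J_{\rm rob}(\pi)=Tg-\frac{\alpha\sigma^2}{2v}\log T+O(1).$$

*The retuned MaxEnt policy attains this value up to $O(1)$. Moreover, $J(\hat\pi;p)-J_{\rm rob}(\hat\pi)=O(1)$.*

For uniform $\mu$, the theorem identifies the target entropy with the size of the robust set:

$$\text{target entropy per step}=\log|\mathcal A|-\tfrac1T\log(1/\epsilon).$$

This target does not depend on the reward or the dynamics. It is also the same for all four robust sets, so Shannon entropy does not arise from measuring perturbations in KL divergence.

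One might suspect that optimality relies on an adversary with enormous memory. Up to the logarithmic term, one hidden scalar is enough.

**Corollary 4.2.1.** *Let $p^\circ$ agree with $p$, except that it crashes as soon as $\sum_{j\le t}\ell(s_j,a_j)>K$. Then $p^\circ$ is in the obstacle set, and $J(\pi;p^\circ)\le Tg+C$ for every $\pi$. Hence $\hat\pi$ is within $O(\log T)$ of minimax for every subset of the Hellinger ball that contains $p^\circ$.*

### 4.3 Robust Policies Must Be Close to MaxEnt Policies

We now ask which other policies are robust. Define

$$\Gamma(\pi)=\mathrm{KL}(\mathbb P^{\pi,p}\,\|\,\mathbb P^{\pi_\alpha,p})+\mathbb E_{\pi,p}|I_T-K|.$$

Both terms are computed in the nominal environment.

**Theorem 4.3.** *In the setting of Theorem 4.2, for all sufficiently large $T$ and every policy $\pi$,*

$$c\,\Gamma(\pi)\ \le\ Tg-J_{\rm rob}(\pi)\ \le\ C\,\Gamma(\pi).$$

**Corollary 4.3.1.** *Call $\sup_{\pi'}J_{\rm rob}(\pi')-J_{\rm rob}(\pi)$ the gap of $\pi$.*

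1. *A sequence of policies has gap $o(T)$ if and only if $\mathrm{KL}(\mathbb P^{\pi,p}\|\mathbb P^{\pi_\alpha,p})=o(T)$.*
2. *The gap of any fixed stationary policy other than $\pi_\alpha$ grows linearly in $T$.*
3. *The gap of $\pi_\alpha$ is $\Theta(\sqrt T)$. Every stationary policy, even one chosen for the given $T$, has gap $\Omega(\sqrt T)$.*

Eysenbach and Levine observed in experiments that MaxEnt RL behaves differently from standard RL with added noise. Part 2 gives a precise version for our robust sets. Any fixed stationary way of randomizing that does not produce $\pi_\alpha$ loses a constant amount of reward per step. Part 3 shows that no choice of a fixed temperature matches retuning.

### 4.4 Worked Examples

**Blocked routes.** Take one state, two actions with rewards $1$ and $0$, uniform $\mu$, and $\alpha=1$. Then $g=e/(1+e)\approx0.731$, and the entropy per step is $H=\log(1+e)-g\approx0.582$. The adversary may block action prefixes that together cover $2^T\epsilon=e^{HT}$ of the $2^T$ action sequences. Standard RL guarantees about $0.16\,T$, and the uniform policy about $0.5\,T$. The best possible guarantee is $gT-\frac12\log T+O(1)$.

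**A larger radius.** In the same problem, apply Theorem 4.1 with $\alpha=\sqrt T/\log T$ and $\Lambda=0$. Then $\log(1/\epsilon)\sim\frac18\log^2T$. The MaxEnt policy improves on the uniform policy by $(1+o(1))\frac14\sqrt T\log T$, while the error terms are $O(\sqrt{T\log T})$. It thus secures almost all of the available improvement at a radius that is only quasi-polynomially small.

**Continuous control.** Let the dynamics be linear and deterministic, and let $\mu$ be uniform on a convex body in $\mathbb R^d$. Suppose the reward is concave, with values in $[0,1]$, on a convex set containing all reachable state-action pairs. Under $\pi^*$, the action sequence has density proportional to $\exp(\sum_tr(s_t,a_t)/\alpha)$ on $\mathcal A^T$, which is log-concave. A random vector $X$ with log-concave density $f$ on $\mathbb R^n$ satisfies $\operatorname{Var}(\log f(X))\le n$ (Fradelizi et al., 2016). Hence $\operatorname{Var}I_T\le dT$, and Theorem 4.1 holds with $\omega=(\alpha^2dT^2)^{1/3}$. No mixing assumption is needed.

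### 4.5 Limitations of Analysis

The guarantees for MaxEnt RL hold against every member of the Hellinger ball, including all Markov members. The proof that no policy does better uses crashes and dependence on the past. Something of this kind is necessary. In a fixed finite irreducible MDP, a stationary Markov perturbation inside an exponentially small ball is negligible, and standard RL is then the better choice.

Our results concern small radii, and they say nothing about $H_\infty$ sets. The constants in Theorems 4.2 and 4.3 depend on the MDP. Outside their assumption, Theorem 4.1 is informative only when the entropy bonus concentrates.

## 5 Discussion

We showed that MaxEnt RL, with its reward unchanged, is the essentially unique long-horizon solution of a robust RL problem defined by familiar divergences. The mechanism has two parts. An adversary limited to rare changes can afford to attack once a policy has made its trajectory about $1/\epsilon$ times more likely than the reference policy would. Over a long horizon, this cap on each trajectory behaves like a cap on average information, which is the MaxEnt constraint. The logarithmic term in Theorem 4.2 is the cost of the difference between the two caps. We have not run experiments, and whether retuning within an episode helps in deep RL remains to be tested.

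## A Proofs

Unmarked expectations and probabilities refer to the policy under discussion and the nominal dynamics. We write $r_t=r(s_t,a_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid h_t]$. A *stopping step* is a random $\tau\in\{1,\dots,T\}$ such that the event $\{t\le\tau\}$ is determined by $h_t$.

### A.1 Useful Lemmas

The first two lemmas hold in every MDP. For $k\ge0$, let $\tau_k$ be the first $t$ with $I_t>k$, or $T$ if there is none. This is a stopping step. Put $U(\pi;k)=\mathbb E\sum_{t\le\tau_k}r_t$.

**Lemma A.1 (attack).** *If $Z$ is a standard exponential random variable, then $J_{\rm rob}(\pi)\le\mathbb E_Z\,U(\pi;K+Z)$.*

*Proof.* Let $I_t^*=\max_{0\le j\le t}I_j$. Under $\mathbb P^{\mu,p}$, the process $e^{I_t}$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives $\mathbb P^{\mu,p}(I_T^*>k)\le e^{-k}$.

For the obstacle set, crash as soon as $I_t>K$. This perturbation is allowed, and it gives return $U(\pi;K)\le\mathbb E_ZU(\pi;K+Z)$.

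For the other sets, let $x_t=(I_t^*-K)_+-(I_{t-1}^*-K)_+$ and $\tilde p=e^{-x_t}p+(1-e^{-x_t})\delta_\bot$. The KL divergence is

$$\mathbb E_{\mu,p}\sum_tx_t=\int_0^\infty\mathbb P^{\mu,p}(I_T^*>K+x)\,dx\le\epsilon.$$

The total variation distance is $\mathbb E_{\mu,p}[1-e^{-\sum_tx_t}]\le\epsilon$, so $\tilde p$ lies in all three balls. Given a nominal trajectory, $r_t$ is collected with probability $e^{-(I^*_{t-1}-K)_+}=\mathbb P_Z(\tau_{K+Z}\ge t)$. Summing over $t$ proves the claim. ∎

**Lemma A.2 (defense).** *Let $F(h_t,a_t)\in[0,1]$, with $F=0$ on episodes that end before step $t$. For every $\tilde p$ in the Hellinger ball and every real $x$,*

$$\mathbb E_{\pi,\tilde p}F\ge\mathbb EF-\mathbb P(I_t>K-x)-3e^{-x/2}.$$

*Proof.* Let $G=Fe^{I_t}\mathbf 1\{I_t\le K-x\}$, so that $0\le G\le e^{K-x}$. Changing the policy from $\mu$ to $\pi$ gives

$$\mathbb E_{\mu,\tilde p}G\le\mathbb E_{\pi,\tilde p}F,\qquad \mathbb E_{\mu,p}G=\mathbb E[F\mathbf 1\{I_t\le K-x\}]\le1.$$

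By the triangle inequality in $L^2$, the square roots of $\mathbb E_{\mu,\tilde p}G$ and $\mathbb E_{\mu,p}G$ differ by at most $(2\epsilon e^{K-x})^{1/2}=\sqrt2e^{-x/2}$. Hence $\mathbb E_{\mu,\tilde p}G\ge\mathbb E_{\mu,p}G-2\sqrt2e^{-x/2}$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: The MaxEnt policy is robust.** Apply Lemma A.2 with $t=T$, $F=\frac1T\sum_jr_j$ and $x=2\log(3T)$. Multiplying by $T$ gives the first inequality.

**Step 2: No policy does much better.** Fix $\pi$ and $k\ge0$, and let $E_t=\{I^*_t\le k\}$. Given a history in $E_{t-1}$, let $A$ be the set of actions that keep $I_t\le k$, and let $q=\pi(A\mid h_t)$. Jensen's inequality and $V_t\ge0$ give

$$\int_A\Big(Q_t-\alpha\log\frac\pi\mu\Big)d\pi\le qV_t+\alpha q\log\frac1q\le V_t+\alpha(1-q).$$

Therefore

$$\mathbb E\big[\mathbf 1_{E_t}\big(r_t-\alpha(I_t-I_{t-1})+V_{t+1}(s_{t+1})\big)\big]\le\mathbb E[\mathbf 1_{E_{t-1}}V_t(s_t)]+\alpha\,\mathbb P(E_{t-1}\setminus E_t).$$

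Sum over $t$. Since $\sum_t\mathbf 1_{E_t}(I_t-I_{t-1})\le k$ and $\sum_{t\le\tau_k}r_t\le1+\sum_t\mathbf 1_{E_t}r_t$, we obtain

$$U(\pi;k)\le V_1(s_1)+\alpha(k+1)+1.$$

Lemma A.1 then gives $J_{\rm rob}(\pi)\le V_1(s_1)+\alpha(K+2)+1$. Substituting $V_1(s_1)=J(\pi^*;p)-\alpha K^*$ proves the last inequality.

**Step 3: Choosing $\omega$.** The first choice follows from Chebyshev's inequality. For the second, let $J_t$ be the ordinary value function of $\pi^*$. The Doob martingale of $\alpha I_T$ is $\alpha I_t+(J_{t+1}-V_{t+1})(s_{t+1})$. Given $h_t$, the quantity $\alpha(I_t-I_{t-1})=Q_t-V_t$ ranges over an interval of length at most $1+\Lambda$. The martingale increment therefore ranges over an interval of length at most $1+3\Lambda$. The Azuma–Hoeffding inequality bounds the tail probability by $T^{-2}\le\omega/T$. ∎

### A.3 Lemmas for Finite MDPs

From here on, the assumption of Section 4.2 holds. Let $P_\pi$ be the transition matrix of a stationary policy $\pi$, and let $\nu$ be the stationary distribution of $P_{\pi_\alpha}$. Primes on quantities that depend on $\alpha$ denote derivatives in $\alpha$. The next lemma is a standard type of sensitivity calculation; compare Bušić and Meyn (2018).

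**Lemma A.3.** *Equation (1) has a unique solution with $V(s_1)=0$. It is smooth in $\alpha$, and $\rho=g-\alpha\kappa>0$. Define*

$$w=-V',\qquad \phi=\ell+Pw-w-\kappa,\qquad \xi_t=w(s_{t+1})-Pw(s_t,a_t).$$

*Then $\phi=-\alpha\ell'$, and $\phi(s,\cdot)$ has mean zero under $\pi_\alpha(\cdot\mid s)$. The functions*

$$v(s)=\mathbb E_{\pi_\alpha}[\phi^2\mid s],\qquad \sigma^2(s)=\mathbb E_{\pi_\alpha}[(\phi+\xi)^2\mid s]$$

*have $\nu$-means $v$ and $\sigma^2$. Moreover $\sigma^2\ge v>0$, with $\sigma^2=v$ for deterministic dynamics, and $\kappa>0$ decreases to $0$ as $\alpha\to\infty$.*

*Proof.* **Existence.** The soft value $V_\beta$ with discount $\beta$ lies in $[0,1/(1-\beta)]$, and $V_\beta\ge\beta P_\mu V_\beta$ by Jensen's inequality. Thus $u=V_\beta-\min V_\beta$ is nonnegative, vanishes somewhere, and satisfies $\beta P_\mu u\le u+1$. Irreducibility bounds $u$ uniformly over $\beta\ge1/2$. A subsequential limit of $((1-\beta)\min V_\beta,\,u)$ as $\beta\to1$ solves (1).

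**Uniqueness and smoothness.** If $(\tilde\rho,V+u)$ is another solution, Jensen's inequality gives $\tilde\rho-\rho+u\ge P_{\pi_\alpha}u$. Averaging under $\nu$ gives $\tilde\rho\ge\rho$, and symmetry gives equality. Then $u\ge P_{\pi_\alpha}u$, so $u$ is constant. The linearization of (1) is $(\rho,V)\mapsto\rho\mathbf 1+V-P_{\pi_\alpha}V$, which is invertible on $\{V(s_1)=0\}$. The implicit function theorem gives smoothness.

**Derivatives.** Averaging (2) under $\nu$ and $\pi_\alpha$ gives $g=\rho+\alpha\kappa$. Differentiating (2) gives $\ell+\alpha\ell'=w-Pw-\rho'$. Normalization of $\pi_\alpha$ gives $\sum_a\pi_\alpha\ell'=0$. Averaging now yields $\rho'=-\kappa$, and hence $\phi=-\alpha\ell'$.

Next, differentiate the identity $\sum_a\pi_\alpha(\ell+Pw)=w+\kappa$. This gives $-v(s)/\alpha+P_{\pi_\alpha}w'=w'+\kappa'$, so $v(s)$ has mean $-\alpha\kappa'=v$.

Under $\pi_\alpha$, the quantity $I_T-\kappa T$ differs by $O(1)$ from the martingale $\sum_t(\phi(s_t,a_t)+\xi_t)$. This identifies $\sigma^2$. Also, $\sigma^2(s)=v(s)+\mathbb E_{\pi_\alpha}[\xi^2\mid s]$, and $\xi=0$ for deterministic dynamics.

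**Positivity.** If $\kappa=0$, then $\ell=0$. By (2) every policy would have average reward $\rho$, contrary to the assumption. If $v=0$, then $\ell=\kappa+w-Pw$. Averaging under the stationary state-action law of $\mu$ would give $\kappa=-\mathbb E\,\mathrm{KL}(\mu\|\pi_\alpha)\le0$, a contradiction. Jensen's inequality in (1) shows that $\rho$ is at least the average reward of $\mu$, which is positive because $r\not\equiv0$. Finally, $\alpha\kappa=g-\rho\le1$. ∎

For an arbitrary policy $\pi$, define

$$z_t=\log\frac{\pi(a_t\mid h_t)}{\pi_\alpha(a_t\mid s_t)},\qquad D_t=\mathbb E_tz_t,\qquad q_t=\mathbb E_t\phi(s_t,a_t).$$

By the chain rule, $\mathbb E\sum_tD_t=\mathrm{KL}(\mathbb P^{\pi,p}\|\mathbb P^{\pi_\alpha,p})$. We track the deviation of the information from its target through

$$X_t=I_{t-1}-\kappa(t-1)+w(s_t),\qquad \Delta_t=X_{t+1}-X_t=z_t+\phi(s_t,a_t)+\xi_t.$$

Note that $X_1=0$, $z_t\le C$ and $\mathbb E_te^{-z_t}\le1$. The inequality $\log x\le x-1$ bounds $\mathbb E_t(-z_t)_+$ by the total variation distance between the two action distributions. With Pinsker's inequality, these facts give

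$$D_t\le C,\qquad \mathbb E_t|z_t|+|q_t|\le C\sqrt{D_t},\qquad \mathbb E_t\Delta_t^4\le C.\tag{3}$$

Expanding $\Delta_t^2$, dropping $z_t^2$ and applying Pinsker's inequality again gives

$$\mathbb E_t\Delta_t=D_t+q_t,\qquad \mathbb E_t\Delta_t^2\ge\sigma^2(s_t)-C\sqrt{D_t}.\tag{4}$$

**Lemma A.4 (return identity).** *For every policy and stopping step $\tau$,*

$$Tg-\mathbb E\sum_{t\le\tau}r_t=\mathbb E\Big[\alpha\sum_{t\le\tau}D_t+\alpha(K-I_\tau)+\rho(T-\tau)\Big]+O(1).$$

*Proof.* Sum (2) up to $\tau$. The terms involving $V$ telescope in expectation, so

$$\mathbb E\sum_{t\le\tau}r_t=\rho\,\mathbb E\tau+\alpha\,\mathbb E\sum_{t\le\tau}\ell(s_t,a_t)+O(1).\tag{5}$$

Now use $\ell(s_t,a_t)=I_t-I_{t-1}-z_t$ and $Tg=\rho T+\alpha K$. ∎

**Lemma A.5 (averaging).** *Let $u:\mathcal S\to\mathbb R$ have $\nu$-mean $\bar u$. Let $c_t$ be a function of $h_t$ for $t\le T$, and let $c_{T+1}=0$. For every policy,*

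$$\Big|\mathbb E\sum_{t\le T}c_t\big(u(s_t)-\bar u\big)\Big|\le C\|u\|_\infty\,\mathbb E\sum_{t\le T}\big(|c_{t+1}-c_t|+|c_t|\sqrt{D_t}\big).$$

*Proof.* By irreducibility, $u-\bar u=b-P_{\pi_\alpha}b$ for some $b$ with $\|b\|_\infty\le C\|u\|_\infty$. By Pinsker's inequality, replacing $P_{\pi_\alpha}b(s_t)$ by $\mathbb E_tb(s_{t+1})$ costs at most $C\|b\|_\infty\sqrt{D_t}$. Summation by parts gives

$$\sum_tc_t\big(b(s_t)-b(s_{t+1})\big)=c_1b(s_1)+\sum_t(c_{t+1}-c_t)b(s_{t+1}).$$

Finally, $|c_1|\le\sum_t|c_{t+1}-c_t|$. ∎

### A.4 How Much Does It Cost to Hit the Entropy Target?

Let $\gamma=\sigma^2/(2v)$. The next lemma is the main step in the upper bound of Theorem 4.2.

**Lemma A.6.** *For each $\eta>0$ there is a constant $C_\eta$ such that, for every $T$, policy and stopping step $\tau$,*

$$\mathbb E\sum_{t\le\tau}D_t+\eta\,\mathbb E\big[|I_\tau-\kappa\tau|+T-\tau\big]\ge\gamma\log T-C_\eta.$$

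*Proof.* We use a potential that is quadratic near zero and has a small slope far from zero. The flattening creates cubic slack, which absorbs the errors caused by arbitrary policies. The constants $B\ge1$ and $N\ge4$ will be chosen below. Constants $C$ depend on neither, and constants $C_B$ may depend on $B$.

**Step 1: The potential.** Define the even convex function $f$ by

$$f(0)=0,\qquad f'(y)=\frac{y}{v+B|y|}.$$

Write $\theta=f'(y)$. Then $|\theta|\le1/B$ and $f(y)\le|y|/B$. The second derivative $f''(y)=(1-B|\theta|)^2/v$ is Lipschitz in $y$ and decreases with $|y|$. The function $\psi(y)=yf'(y)-f(y)$ satisfies

$$\psi(y)=\int_0^{|y|}xf''(x)\,dx=\int_0^{|\theta|}\frac{vx}{1-Bx}\,dx\ge\frac{v\theta^2}2+\frac{vB|\theta|^3}3.$$

The first integral also shows that $\psi(\lambda y)\ge\lambda^2\psi(y)$ for $0\le\lambda\le1$. Put

$$n_t=T-t+N,\qquad \Phi_t=n_{t-1}f(X_t/n_{t-1}),\qquad \theta_t=f'(X_t/n_t).$$

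**Step 2: One transition.** Drop the subscript $t$. Since $\frac d{dm}\big(mf(X/m)\big)=-\psi(X/m)$,

$$nf(X/n)-\Phi_t\ge\Big(1-\frac2n\Big)\psi(X/n)\ge\frac{v\theta^2}2+\frac{vB|\theta|^3}6-\frac{v|\theta|}n.$$

Taylor's theorem gives

$$\Phi_{t+1}-nf(X/n)\ge\theta\Delta+\frac{(1-2B|\theta|)\Delta^2}{2vn}-\frac{C_B|\Delta|^3}{n^2}.$$

Add these inequalities and use (3) and (4):

$$D+\mathbb E_t\Phi_{t+1}-\Phi_t\ge(1-|\theta|)D+\theta q+\frac{v\theta^2}2+\frac{\sigma^2(s_t)}{2vn}+\frac{vB|\theta|^3}6-\frac{C\sqrt D}n-C_B\Big(\frac{|\theta|}n+\frac1{n^2}\Big).\tag{6}$$

**Step 3: Averaging over states.** Sum (6) over $t\le\tau$ and take expectations. We apply Lemma A.5 twice. The weights $\mathbf 1\{t\le\tau\}/n_t$ let us replace $\sigma^2(s_t)$ by $\sigma^2$. The weights $\mathbf 1\{t\le\tau\}\theta_t^2$ let us replace $v\theta_t^2$ by $v(s_t)\theta_t^2$.

The first weights have total variation at most $1$. For the second, note that $f''\le1/v$ and $|f'(\lambda y)|\le\lambda|f'(y)|$ for $\lambda\ge1$. It follows that, for $t<T$,

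$$|\theta_{t+1}-\theta_t|\le\frac{C(1+|\Delta_t|)}{n_t},\qquad \mathbb E_t|\theta_{t+1}^2-\theta_t^2|\le C\Big(\frac{|\theta_t|}{n_t}+\frac1{n_t^2}\Big).$$

The final jump of the weights, at $t=\tau$, is at most $1$. The two replacements therefore cost at most

$$C+C\,\mathbb E\sum_{t\le\tau}\Big[\Big(\theta_t^2+\frac1{n_t}\Big)\sqrt{D_t}+\frac{|\theta_t|}{n_t}+\frac1{n_t^2}\Big].$$

Young's inequality gives

$$(\theta^2+1/n)\sqrt D\le(|\theta|+n^{-1/2})D+|\theta|^3+n^{-3/2},\qquad C_B|\theta|/n\le|\theta|^3+C_B^{3/2}n^{-3/2}.$$

Since $\Phi_1=0$ and $\sum_tn_t^{-3/2}\le C$, we obtain

$$\mathbb E\Big[\sum_{t\le\tau}D_t+\Phi_{\tau+1}\Big]\ge\mathbb E\sum_{t\le\tau}\Big[(1-\lambda_t)D_t+\theta_tq_t+\frac{v(s_t)\theta_t^2}2+\frac\gamma{n_t}+\Big(\frac{vB}6-C\Big)|\theta_t|^3\Big]-C_B,\tag{7}$$

where $\lambda_t=C(|\theta_t|+n_t^{-1/2})$.

**Step 4: Minimizing over the action distribution.** Take $B$ and $N$ large enough that $\lambda_t\le1/2$. The Gibbs variational inequality, together with the fact that $\phi$ is bounded and centered, gives

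$$(1-\lambda)D+\theta q\ge-(1-\lambda)\log\mathbb E_{a\sim\pi_\alpha}e^{-\theta\phi(s_t,a)/(1-\lambda)}\ge-\frac{v(s_t)\theta^2}{2(1-\lambda)}-C|\theta|^3.$$

Also, $\lambda\theta^2\le C(|\theta|^3+n^{-3/2})$. Thus the first three terms in the right-hand bracket of (7) sum to at least $-C(|\theta_t|^3+n_t^{-3/2})$.

Choose $B\ge1/\eta$ large enough that the total coefficient of $|\theta_t|^3$ is nonnegative, and take $N\ge\gamma/\eta$. Then

$$\mathbb E\Big[\sum_{t\le\tau}D_t+\Phi_{\tau+1}\Big]\ge\gamma\,\mathbb E\sum_{t\le\tau}\frac1{n_t}-C_B\ge\gamma\log T-\eta\,\mathbb E(T-\tau)-C_\eta.$$

Finally, $\Phi_{\tau+1}\le|X_{\tau+1}|/B\le\eta|I_\tau-\kappa\tau|+C$. ∎

### A.5 Proof of Theorem 4.2

Step 1 bounds the robust return of every policy. Steps 2 and 3 bound the nominal return of $\hat\pi$. Step 4 shows that the adversary can lower that return by only a constant.

**Step 1: The upper bound.** Fix $\pi$ and $x\ge0$, and let $\tau=\tau_{K+x}$. The increments of $I_t$ are bounded above, so $I_\tau\le K+x+C$. Hence $K-I_\tau\ge|K-I_\tau|-2x-C$, and Lemma A.4 gives

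$$Tg-U(\pi;K+x)\ge\mathbb E\Big[\alpha\sum_{t\le\tau}D_t+\alpha|K-I_\tau|+\rho(T-\tau)\Big]-C(1+x).\tag{8}$$

We have $|I_\tau-\kappa\tau|\le|K-I_\tau|+\kappa(T-\tau)$. Lemma A.6 with $\eta=\min\{1,\rho/(\alpha(1+\kappa))\}$ therefore bounds the right side of (8) below by $\alpha\gamma\log T-C(1+x)$. By Lemma A.1,

$$J_{\rm rob}(\pi)\le Tg-\alpha\gamma\log T+C.$$

**Step 2: The retuned policy stays near its target.** For the rest of the proof the policy is $\hat\pi$, and $n_t=T-t+1$. Let $\tau$ be the last $t\le T$ such that $k_1,\dots,k_t$ all lie within $\delta$ of $\kappa$. This is a stopping step. For $t\le T$, put $y_t=k_{\min(t,\tau+1)}-\kappa$.

For $t\le\tau$, let $\ell_t,\phi_t,w_t$ be the functions $\ell,\phi,w$ at temperature $\alpha_t$. By Lemma A.3, they are bounded and Lipschitz in $k_t$. Define

$$m_t=\phi_t(s_t,a_t)+w_t(s_{t+1})-Pw_t(s_t,a_t).$$

Then $|m_t|\le C$, $\mathbb E_tm_t=0$ and $\mathbb E_tm_t^2=\sigma^2(s_t)+O(|y_t|)$. For $t\le\tau$ with $t<T$,

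$$y_{t+1}-y_t=-\frac{\ell_t(s_t,a_t)-k_t}{n_{t+1}}=-\frac{m_t+w_t(s_t)-w_t(s_{t+1})}{n_{t+1}}.\tag{9}$$

In particular, $|y_{t+1}-y_t|\le C/n_t$. Consecutive functions $w_t/n_{t+1}$ thus differ by $O(n_t^{-2})$. Summing (9) by parts gives

$$y_t=-M_t+O(1/n_t),\qquad M_t=\sum_{j<t,\ j\le\tau}\frac{m_j}{n_{j+1}}.$$

Azuma's inequality gives $\mathbb P(|M_t|>x)\le2e^{-cn_tx^2}$. Consequently,

$$\mathbb E|y_t|^i\le Cn_t^{-i/2}\quad(i=1,2,3),\qquad \mathbb E(T-\tau)=\sum_{t\le T}\mathbb P(|y_t|>\delta)\le C.\tag{10}$$

**Step 3: The cost of retuning.** For $t\le\tau$ we have $\alpha_t-\alpha=-\alpha y_t/v+O(y_t^2)$. Since $\ell'=-\phi/\alpha$, the second-order expansion of the KL divergence gives

$$D_t=\frac{v(s_t)\,y_t^2}{2v^2}+O(|y_t|^3),\qquad \sqrt{D_t}\le C|y_t|.\tag{11}$$

Apply Lemma A.5 to $\sigma^2(\cdot)$ with weights $c_j=\mathbf 1\{j<t,\ j\le\tau\}/n_{j+1}^2$. Using (10) and (11),

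$$\mathbb EM_t^2\le\sum_{j<t}\frac{\sigma^2+Cn_j^{-1/2}}{n_{j+1}^2}+\frac C{n_t^2}.$$

It follows that $\mathbb Ey_t^2\le\sigma^2/n_t+Cn_t^{-3/2}$.

Next apply Lemma A.5 to $v(\cdot)$ with weights $y_t^2\mathbf 1\{t\le\tau\}$. The error is at most

$$C\delta^2+C\sum_t\mathbb E\big[|y_t|/n_t+n_t^{-2}+|y_t|^3\big]\le C.$$

Together with (11), this gives

$$\mathbb E\sum_{t\le\tau}D_t\le\frac1{2v}\sum_t\mathbb Ey_t^2+C\le\gamma\log T+C.$$

Also, $K-I_\tau=n_\tau k_\tau-\ell_\tau(s_\tau,a_\tau)\le C(T-\tau+1)$. Rewards after $\tau$ are nonnegative, so Lemma A.4 and (10) yield

$$J(\hat\pi;p)\ge Tg-\alpha\gamma\log T-C.$$

**Step 4: Robustness.** For $t\le\tau$,

$$I_t=K-n_tk_t+\ell_t(s_t,a_t)\le K-(\kappa-\delta)n_t+C.$$

The same upper bound holds for $t>\tau$, since then $I_t=I_\tau$. Apply Lemma A.2 with $F=r_t$ and $x=(\kappa-\delta)n_t-C$. The probability term vanishes, and summing over $t$ gives

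$$J_{\rm rob}(\hat\pi)\ge J(\hat\pi;p)-C\sum_{n\ge1}e^{-(\kappa-\delta)n/2}\ge J(\hat\pi;p)-C.$$

Since $p$ belongs to the robust set, $J_{\rm rob}(\hat\pi)\le J(\hat\pi;p)$. Together with Steps 1 and 3, this proves the theorem. ∎

**Proof of Corollary 4.2.1.** The dynamics $p^\circ$ are the obstacle attack of Lemma A.1 against $\pi_\alpha$, so they belong to the obstacle set. For any policy, let $\tau$ be the first step at which the sum of $\ell$ exceeds $K$, or $T$ if there is none. Then $\sum_{t\le\tau}\ell(s_t,a_t)\le K+C$. By (5), $J(\pi;p^\circ)\le\rho T+\alpha K+C=Tg+C$. The last claim follows from Theorem 4.2 for the Hellinger ball. ∎

### A.6 Proof of Theorem 4.3

**Step 1: The lower bound.** For any stopping step $\tau$, (3) gives

$$\mathbb E\sum_{t>\tau}D_t+\mathbb E|I_T-I_\tau|\le C\,\mathbb E(T-\tau).$$

The expectation in (8) is therefore at least $c\,\Gamma(\pi)$. Lemma A.1 gives $Tg-J_{\rm rob}(\pi)\ge c\,\Gamma(\pi)-C$.

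**Step 2: The upper bound.** Lemma A.4 with $\tau=T$ gives $Tg-J(\pi;p)\le\alpha\Gamma(\pi)+C$. Call step $t$ *exposed* if $I_t>K-\kappa(T-t)/2$. Lemma A.2 with $F=r_t$ and $x=\kappa(T-t)/2$ gives

$$J(\pi;p)-J_{\rm rob}(\pi)\le C+\mathbb E[\text{number of exposed steps}].$$

Let $G=\sum_tD_t+|I_T-K|$, so that $\mathbb EG=\Gamma(\pi)$. For $n=T-t\ge1$, put $Y_t=\sum_{j>t}(\Delta_j-\mathbb E_j\Delta_j)$. By (3) and (4),

$$\mathbb E_j\Delta_j\ge-C\sqrt{D_j}\ge-\kappa/8-CD_j.$$

Since $\sum_{j>t}\Delta_j=I_T-I_t-\kappa n+O(1)$, it follows that

$$I_t\le K-\tfrac78\kappa n-Y_t+C(1+G).$$

An exposed step must therefore satisfy $n\le C(1+G)$ or $|Y_t|>\kappa n/8$. Burkholder's inequality and (3) give $\mathbb EY_t^4\le Cn^2$, so the second event has probability at most $C/n^2$. The expected number of exposed steps is thus at most $C(1+\Gamma(\pi))$.

**Step 3: Removing the additive constants.** Lemma A.6 with $\tau=T$ and $\eta=1$ gives $\Gamma(\pi)\ge\gamma\log T-C$ for every policy. For large $T$, the additive constants in Steps 1 and 2 can therefore be absorbed. ∎

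**Proof of Corollary 4.3.1.** By Theorem 4.2, the gap differs from $Tg-J_{\rm rob}(\pi)$ by $O(\log T)$. It suffices to estimate $\Gamma$.

*Part 1.* We have $I_T-K=\sum_t\Delta_t+O(1)$. Splitting this sum into its martingale and drift parts, (3) and (4) give

$$\mathbb E|I_T-K|\le C\sqrt T+C\Big(T\,\mathbb E\sum_tD_t\Big)^{1/2}.$$

Thus $\Gamma=o(T)$ exactly when $\mathbb E\sum_tD_t=o(T)$.

*Part 2.* For a stationary policy, $D_t=D(s_t)$ is a function of the state. By Lemma A.5 with unit weights, the expected number of visits to $s$ is at least $\nu(s)T-C-C\sqrt{T\Gamma}$. If $\Gamma/T$ is below a small constant and $T$ is large, this number is at least $\nu(s)T/2$. Hence, in all cases,

$$\Gamma(\pi)\ge cT\min\{1,\max_sD(s)\}.\tag{12}$$

The maximum is positive whenever $\pi\ne\pi_\alpha$.

*Part 3.* The estimate in Part 1 gives $\Gamma(\pi_\alpha)\le C\sqrt T$. For the lower bound, (12) lets us restrict attention to stationary $\pi$ in a small fixed neighborhood of $\pi_\alpha$.

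In this neighborhood, the normalized solution of the Poisson equation for $\log(\pi/\mu)$ under $\pi$ is continuous in $\pi$. So is the asymptotic variance of $I_T$, which we may take to be at least $\sigma^2/2$. Uniformly in $\pi$, we can therefore write $I_T-K=b+M+O(1)$. Here $b$ is deterministic, and $M$ is a sum of $T$ bounded martingale differences with $\mathbb EM^2\ge\sigma^2T/2-C$ and $\mathbb EM^4\le CT^2$.

Since $\mathbb EM=0$, we have $|b|\le\mathbb E|b+M|$. The triangle inequality and Hölder's inequality then give

$$\mathbb E|b+M|\ge\tfrac12\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}\ge c\sqrt T.$$

Thus $\Gamma(\pi)\ge c\sqrt T$ for all large $T$. ∎
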